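\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\def\FF{\mathcal{F}}
\def\NN{\mathcal{N}}
\def\PP{\mathcal{P}}

\begin{document}
\title{On the exact dimension of voting systems with many small members}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lisbon voting rule of the European Union Council has dimension $8$ for several population data sets. The upper bound was found by a computer search in which the small states are weighted by population, a restriction that can fail in general. We prove that this restriction is optimal in two situations, for games in which the small members matter only through their total population (Theorem 1). In the first, the thresholds stay away from $0\%$ and $100\%$, and the populations satisfy an arithmetic condition which holds when they are random and sufficiently numerous. In the second, the rule is fixed and the small members are sufficiently small. For Lisbon-type rules in which the $r$ largest states exceed the blocking population but the $r-1$ largest do not reach it, we bound the dimension by one plus the number of ``critical'' sets of large states. Using the Borsuk--Ulam theorem, we show that this bound is exact under explicit conditions on the size and number of the small states (Theorem 3). The condition on their number is sharp.
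\end{abstract}

\section{Introduction}
The Council of the European Union (EU) consists of a few large states and many small ones, and its voting rule combines a membership quota, a population quota and a minimum size for a blocking minority. For the 2014 populations, Kurz \& Napel (2016) placed its dimension between $7$ and $13368$. Chen, Cheung \& Ng (2019) lowered the upper bound to $24$, using a representation of the union of two weighted games which raises the weight of one small state at a time. They also observed that their bound reacts strongly to the data. Kober \& Weltge (2021) raised the lower bound to $8$. Ley, Merkert \& Strautz (2026) then showed by computer that the dimension is $8$ for 2014, 2020, 2021 and 2026. Their search keeps the membership quota as one of the games and weights the small states by population in all the others. They give examples in which each of these restrictions costs an extra game.

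Two questions remain. When is it optimal to weight the small members by population? And which feature of the populations determines the dimension? Computing dimensions is NP-hard (De\u{\i}neko \& Woeginger (2006)), so simple answers require assumptions. In this article we answer both questions for bodies with many small members, a setting that goes back to the oceanic games of Milnor \& Shapley (1978).

Theorem 1 concerns games in which the small members matter only through their total population. Suppose that the share they must supply, whenever they matter, is bounded away from $0$ and $1$. Suppose also that they contain a sufficiently large multiple of $d$ disjoint groups with long runs of consecutive subset sums. Then \emph{every} representation by $d$ weighted games can be converted into one that weights them by population. The number of large members is irrelevant, and the conversion is exact to the last citizen. For a fixed rule and sufficiently small members, population weights are optimal without either assumption. Theorem 2 applies the first statement to two weighted games that agree on the small members. Under the same assumptions, and in the absence of near ties, it gives the dimension of their union by a matching formula.

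Theorem 3 concerns Lisbon-type rules in which $r\ge3$ states can exceed the blocking population but $r-1$ cannot reach it. The dimension is then at most $m+1$, where $m$ counts certain sets of $r-1$ large states. Equality holds if there are enough sufficiently small states and the membership quota is not close to being redundant. Theorem 4 treats small states whose total population may be too low for this formula. If the large states are fixed, the others are small enough and the same membership condition holds, then both restrictions above are still optimal. For the Council itself $m=7$, and our method recovers the value $8$ for 2014 by a proof that can be checked by hand.

\section{Notations and definitions}
For a function $a$ on the players we write $a(S)=\sum_{j\in S}a(j)$.

\begin{definition}
A \emph{simple game} on a finite set $N$ is a family of \emph{winning} coalitions which is closed under supersets and contains $N$ but not $\emptyset$. The \emph{weighted game} $[q;a]$, with $a\ge0$, has the winning coalitions $\{S:a(S)\ge q\}$. Intersections and unions of games are written $\wedge$ and $\vee$. The \emph{dimension} $\dim v$ is the least number of weighted games whose intersection is $v$.
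\end{definition}

A set $B$ \emph{blocks} if $N\setminus B$ loses. In $[q;a]$ this means that $a(B)$ exceeds the \emph{blocking threshold} $a(N)-q$. A set blocks in an intersection exactly when it blocks in one of the games. If a construction produces an inequality that every coalition satisfies, we drop it.

\begin{definition}
Let $N$ be split into a set $L$ of \emph{large} players and a set $M$ of \emph{small} players with populations $w_j>0$. Put $\mu=w(M)$ and $\eta=\max_{j\in M}w_j$. A non-increasing map $\theta:2^L\to[0,\mu]\cup\{\infty\}$ is a \emph{threshold function} of $v$ if, for all $A\subseteq L$ and $X\subseteq M$,
\[
A\cup X\text{ wins}\iff w(X)\ge\theta(A).
\]
A weighted game is \emph{proportional} if its weights on $M$ are $\rho w_j$ for some $\rho\ge0$.
\end{definition}

A sufficiently small increase of $\rho$ does not change the game. After scaling, we may therefore take $\rho=1$.

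\begin{definition}
Suppose the populations are integers. A set $G\subseteq M$ is \emph{exact} if the populations of its subsets include $\eta+1$ consecutive integers.
\end{definition}

We use two standard facts. The first is the trading argument of Taylor \& Zwicker (1999). The second is rounding at a vertex, as in Beck \& Fiala (1981).

\begin{itemize}
\item[(T)] Suppose that $T,C$ do not block in a weighted game, and that each player occurs as often in $B,B'$ as in $T,C$. Then $B$ and $B'$ do not both block in that game.
\item[(R)] Given $k$ real functions on a finite set $V$ and $x\in[0,1]$, there is $y\in[0,1]^V$ with at most $k$ non-integer coordinates such that $\sum_jy_jf(j)=xf(V)$ for each of the functions $f$. Indeed, any vertex of the non-empty polytope defined by these equations will do.
\end{itemize}

\section{The voting rule and the populations}
Number the states so that $w_1\ge\dots\ge w_n>0$. Fix integers $3\le r<c\le n$ and a number $Q$ with
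\begin{equation}\label{standing}
w_1+\dots+w_{r-1}<Q<w_1+\dots+w_r.
\end{equation}
A set $B$ is \emph{heavy} if $w(B)>Q$, and \emph{light} otherwise. In the \emph{Lisbon rule} $v_{\rm Lis}$, a set $B$ blocks if and only if
\begin{enumerate}
\item[(i)] $|B|\ge c$, or
\item[(ii)] $B$ is heavy and $|B|>r$.
\end{enumerate}
Condition (i) alone defines a weighted game, the \emph{membership game}. The treaty prescribes $r=3$, $Q=0.35\,w(N)$ and $c=n+1-\lceil0.55n\rceil$.

Call a set $K$ of $r-1$ states \emph{critical} if $K\cup\{x\}$ is heavy for every $x\notin K$ with $x<\max K$. By \eqref{standing}, every critical set lies in a heavy set of $r$ states. We list the critical sets as $K_1,\dots,K_m$ so that their \emph{deficits} $\delta_t=Q-w(K_t)$ satisfy $\delta_1\ge\dots\ge\delta_m>0$. Note that $m\ge r$.

Chen, Cheung \& Ng use five data sets: 2014, 2016, 2017, 2018, and 2018 without the United Kingdom. Each satisfies \eqref{standing}. With the states numbered by rank, $\{1,4,5\}$ and $\{2,3,4\}$ are heavy in each, while $\{1,5,6\}$ and $\{2,4,5\}$ are light. So in all five cases the critical sets are
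\begin{equation}\label{seven}
\{1,2\},\ \{1,3\},\ \{1,4\},\ \{1,5\},\ \{2,3\},\ \{2,4\},\ \{3,4\}.
\end{equation}

Exact sets are plentiful when the populations are random. \emph{If the small populations are independent and uniform on $\{1,\dots,P\}$, $P\ge2$, then $M$ contains at least $c_0|M|/\log P$ disjoint exact sets with probability tending to $1$ as $|M|/\log P\to\infty$.} Here $c_0>0$ is an absolute constant.

We prove this by the usual Fourier method (compare Borgs, Chayes \& Pittel (2001)). For a fixed set $G$ of $k$ players, the proportion of its subsets with population $t$ is
\[
\int_{-1/2}^{1/2}\cos\bigl(\pi(w(G)-2t)x\bigr)\prod_{j\in G}\cos(\pi w_jx)\,dx.
\]
Let $|t-w(G)/2|\le P$. The integrand is positive for $|x|\le1/(6P)$ and at least $1/4$ for $|x|\le1/(6P\sqrt k)$. Hence the range $|x|\le1/(6P)$ contributes at least $1/(12P\sqrt k)$.

Outside this range, $\mathbb E|\cos(\pi w_jx)|\le\kappa$ for an absolute constant $\kappa<1$. For $|x|\ge1/P$ this follows from $|\mathbb Ee^{2\pi iw_jx}|\le1/2$. For smaller $|x|$ it holds because $w_j|x|\in[1/24,3/4]$ with probability at least $1/3$. The remaining integral is thus bounded, for all $t$ at once, by a random variable of mean at most $\kappa^k$. Take $k=\lceil C\log P\rceil$ with $C$ a large constant. By Markov's inequality, $G$ is exact with probability at least $1/2$. Splitting $M$ into groups of size $k$ and applying the law of large numbers proves the claim.

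\section{Realization of games as intersection of proportional games}
Let $v$ have a threshold function $\theta$, and let $v=[q_1;a_1]\wedge\dots\wedge[q_d;a_d]$. We give two constructions which replace these games by proportional ones.

\medskip\noindent
\textbf{I) Many exact sets.} Let the populations be integers and let $0<\gamma\le1/3$. Suppose that $M$ contains at least $125d/\gamma^2$ disjoint exact sets. Put
\[
g=\lceil40d/\gamma^2\rceil,\qquad R=\mu/g,\qquad J=\mathbb Z\cap[\gamma\mu,(1-\gamma)\mu].
\]
Every $s\in J$ satisfies
\begin{equation}\label{far}
\min(s,\mu-s)\ge40dR/\gamma\ge120dR.
\end{equation}

There are at least $3g$ disjoint exact sets. The $g$ lightest have population at most $R/2$ each, and so $\eta\le R/2$. Add the other small players one at a time to the currently lightest of these $g$ sets. Their populations never differ by more than $R/2$. We obtain a partition of $M$ into $g$ exact sets, called \emph{districts}, with populations in $[R/2,2R]$. They have the following property.

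\begin{itemize}
\item[(E)] Let $G$ be a district and $s\in J$, and take any list of distinct small players outside $G$ with total population at least $s$. Then an initial segment of the list, together with a subset of $G$, has population exactly $s$.
\end{itemize}
Indeed, if the subsets of $G$ realize $b,\dots,b+\eta$, then some partial sum of the list lies in $[s-b-\eta,s-b]$. In particular, every $s\in J$ is the population of a subset of $M$. We can therefore define
\[
\rho_i=\max_{s\in J}\ \frac1s\min\{a_i(Y):Y\subseteq M,\ w(Y)=s\}.
\]
We claim that
\begin{equation}\label{total}
\rho_i\mu\le a_i(M)\quad\text{for all }i,
\end{equation}
and that for every $t\in J$ there is a single set $X\subseteq M$ with
\begin{equation}\label{key}
w(X)=t\quad\text{and}\quad a_i(X)\ge\rho_it\quad\text{for all }i.
\end{equation}

\emph{Step 1: an upper bound on $\rho_i$.} Fix $i$, and let $s$ attain the maximum defining $\rho_i$. List the small players in increasing order of $a_i(j)/w_j$. Let $U$ be the shortest initial segment with $w(U)\ge s+2R$, so that $w(U)\le s+4R$. Let $\lambda_i$ be the last ratio in $U$. On $M$ write
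\[
a_i=\lambda_iw+a_i^+-a_i^-,
\]
where $a_i^\pm$ are the positive and negative parts of $a_i-\lambda_iw$. Then $a_i^+$ vanishes on $U$, and $a_i^-$ vanishes outside $U$.

Call a district $G$ \emph{$i$-marked} if $a_i^-(G)\le2a_i^-(M)/g$. At least $g/2$ districts are $i$-marked. Let $\psi_i$ be the least value of $a_i^+(G)$ among them, and let $G$ attain it. Apply (E) to $G$ and the list $U\setminus G$. We get a set $Y\subseteq U\cup G$ of population $s$ which contains an initial segment of the list of population at least $s-2R$. The ratio $a_i^-(j)/w_j$ does not increase along the list. Using \eqref{far},
\[
\frac{a_i^-(Y)}s\ge\frac{(1-2R/s)(1-2/g)}{s+4R}\,a_i^-(M)
\ge\frac{(1-\gamma/20)^2}{1-9\gamma/10}\,\frac{a_i^-(M)}\mu
\ge\Bigl(1+\frac\gamma2\Bigr)\frac{a_i^-(M)}\mu .
\]
Also $a_i^+(Y)\le\psi_i$, $\rho_is\le a_i(Y)$ and $s\ge4R$. Therefore
\begin{equation}\label{rho}
\rho_i\le\lambda_i+\frac{\psi_i}{4R}-\Bigl(1+\frac\gamma2\Bigr)\frac{a_i^-(M)}\mu .
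\end{equation}
Since $a_i(M)\ge\lambda_i\mu+g\psi_i/2-a_i^-(M)$, this proves \eqref{total}.

\emph{Step 2: the set $X$.} Let $t\in J$ and $x=(t+(4d+4)R)/\mu$. By \eqref{far}, $x\le(1+\gamma/2)t/\mu\le1$. Apply (R) to the set of districts, with $2d+1$ functions: $w$, the $a_i^-$, and the indicators of being $i$-marked. Let $V$ be the union of the districts with coordinate $1$. Then
\[
t+2R\le w(V)\le t+(4d+4)R,\qquad a_i^-(V)\le x\,a_i^-(M),
\]
and $V$ contains at least $xg/2-(2d+1)=t/(2R)+1$ districts that are $i$-marked.

Apply (E) to one district of $V$, listing the rest of $V$ district by district. We get $X\subseteq V$ with $w(X)=t$ which splits at most two districts. As $w(V\setminus X)\le(4d+4)R$, at most $8d+8$ districts of $V$ are disjoint from $X$. So $X$ contains at least $t/(2R)-8d-9\ge t/(4R)$ whole $i$-marked districts. Hence
\[
a_i(X)\ge\lambda_it+\frac{t\psi_i}{4R}-\Bigl(1+\frac\gamma2\Bigr)\frac{t\,a_i^-(M)}\mu\ge\rho_it
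\]
by \eqref{rho}. This proves \eqref{key}.

\emph{Step 3: the new games.} Assume now that for every $A\subseteq L$,
\begin{equation}\label{middle}
\theta(A)\in\{0,\infty\}\quad\text{or}\quad\{\theta(A)-1,\theta(A)\}\subseteq J.
\end{equation}
In the $i$-th game, change the weights on $M$ to $\rho_iw_j$ and keep everything else. We check that the intersection is still $v$.

If $\theta(A)=0$, then $A$ still wins in every game. If $\theta(A)=\infty$, then $A\cup M$ lost in some game, and by \eqref{total} it still does. Otherwise put $s=\theta(A)$. Every $A\cup Y$ with $w(Y)=s$ wins in $v$, so $a_i(A)+\rho_is\ge q_i$ for all $i$. For $t=s-1$, take $X$ as in \eqref{key}. Then $A\cup X$ loses in $v$, so for some $i$ we have $a_i(A)+\rho_it\le a_i(A\cup X)<q_i$. Thus the new intersection has threshold function $\theta$.

\medskip\noindent
\textbf{II) A fixed rule.} Now allow real populations and any $\theta$, and normalize $\mu=1$. Consider inequalities $a(A)+\rho t\ge q$, with $a,\rho\ge0$, on the points $(A,t)\in2^L\times[0,1]$. Let $D_\epsilon$ be the least number of them such that all hold when $t\ge\theta(A)$ and at least one fails when $t\le\theta(A)-\epsilon$.

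The inequalities $2|A\setminus A_0|+t\ge\min(\theta(A_0),2)$, one for each $A_0\subseteq L$, show that $D_\epsilon\le2^{|L|}$ (compare Lemma 3.1 of Kurz (2020)). Since $D_\epsilon$ is monotone in $\epsilon$, it has a constant value $D(\theta)$ on some interval $0<\epsilon\le\epsilon_0<1$. The set $M$ has only finitely many subsets. Taking $\epsilon$ small enough therefore shows that $v$ is an intersection of $D(\theta)$ proportional games.

We show that $d\ge D(\theta)$ when $\eta$ is small. For later use, we assume only that the $d$ games represent $v$ on the coalitions containing a given set $Z\subseteq M$. We may suppose $d\le2^{|L|}$. Put $e=(2^{|L|}+1+|Z|)\eta$.

For $t\in[0,1]$, apply (R) on $M\setminus Z$ to $w,a_1,\dots,a_d$ with $x=t$. Round down or up, and add $Z$. This gives sets $X^-,X^+$ with $|w(X^\pm)-t|\le e$ and
\[
a_i(X^-)\le a_i(Z)+t\,a_i(M\setminus Z)\le a_i(X^+)\quad\text{for all }i.
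\]
It follows that the $d$ inequalities $a_i(A\cup Z)+t\,a_i(M\setminus Z)\ge q_i$ all hold if $\theta(A)\le1$ and $t\ge\min(1,\theta(A)+e)$. One of them fails if $t<\theta(A)-e$.

Let $\sigma$ be the least positive value of $1-\theta(A)$, or $1$ if there is none. Suppose $\eta$ is so small that $e+e/\sigma<\epsilon_0$, and substitute $t+(1-t)e/\sigma$ for $t$. The new inequalities all hold when $t\ge\theta(A)$, and one fails when $t\le\theta(A)-\epsilon_0$. Hence $d\ge D(\theta)$.

\medskip
The two constructions prove the following theorem.

\begin{theorem}
Let $v$ have a threshold function $\theta$.
\begin{enumerate}
\item[(a)] Let the populations be integers, let $0<\gamma\le1/3$, and assume \eqref{middle}. Suppose that $v$ is an intersection of $d$ weighted games and that $M$ contains at least $125d/\gamma^2$ disjoint exact sets. Then $v$ is an intersection of $d$ proportional games with the same quotas and the same weights on $L$.
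\item[(b)] There is $\eta_0>0$, depending only on $\theta/\mu$, such that $\dim v=D(\theta/\mu)$ for all real populations with $\eta\le\eta_0\mu$. This value is attained by proportional games.
\end{enumerate}
\end{theorem}

In (a), exact sets cannot be replaced by smallness alone. Take two large players, $2k$ small players of population $2$, and one of population $1$. The weighted game $[10k+17;8,8,10,\dots,10,9]$ has $\theta(\emptyset)=2k+3$ and $\theta(A)=2k+1$ for $A\ne\emptyset$. These values are close to $\mu/2$. A single proportional game would give an affine function $\ell$ with $\theta-1<\ell\le\theta$. That is impossible, since
\[
4k+2<\ell(\emptyset)+\ell(\{1,2\})=\ell(\{1\})+\ell(\{2\})\le4k+2.
\]

\section{Dimension of the union of two weighted games}
Let $v_1=[q_1;a_1]$ and $v_2=[q_2;a_2]$ have integer quotas and weights, with $a_1=a_2=w$ on $M$. Put $\theta_i(A)=q_i-a_i(A)$ and $\theta=\min(\theta_1,\theta_2)$. With $0<\gamma\le1/3$, assume that for all $A\subseteq L$ and $j\in L$,
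\begin{equation}\label{generic}
\gamma\mu+1\le\theta(A)\le(1-\gamma)\mu,\quad
|\theta_1(A)-\theta_2(A)|\ge2,\quad
|a_1(j)-a_2(j)|\ge2.
\end{equation}
Then $\theta$ is a threshold function of $v_1\vee v_2$. Put $f=|a_1-a_2|$ and $L^-=\{j\in L:a_1(j)>a_2(j)\}$, and define
\[
F(A)=(\theta_1-\theta_2)(A\triangle L^-)=F(\emptyset)+f(A).
\]
Let $\NN$ be the family of maximal sets with $F<0$, and $\PP$ the family of minimal sets with $F>0$. Join $A\in\NN$ to $B\in\PP$ when $A\subset B$. Let $\nu$ be the size of a largest matching in this graph, and put $d_0=|\NN|+|\PP|-\nu$.

In a proportional game, $A\cup X$ wins when $w(X)\ge\theta_1(A)-h(A\triangle L^-)$ for some affine function $h$. If the coefficients of $h$ lie in $[0,f(j)]$, the weights on $L$ lie between those of $v_1$ and $v_2$, so they are non-negative. Such games realize $v_1\vee v_2$ if the minimum of their functions $h$ is $F^+=\max(F,0)$.

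Fix a largest matching and take the following functions of $S\subseteq L$.
\begin{itemize}
\item For an unmatched $A\in\NN$, let $h(S)=f(S\setminus A)$.
\item For an unmatched $B\in\PP$, let $h(S)=F(B)+f(S\setminus B)$.
\item For a matched pair, necessarily $B=A\cup\{j\}$. Let $h(S)=F(B)\,|S\cap\{j\}|+f(S\setminus B)$.
\end{itemize}
Functions of the last kind also occur in the convex hull descriptions of Tjandraatmadja et al.\ (2020). Each $h$ has coefficients in the required range and satisfies $h\ge F^+$. Equality holds on the subsets of its $A$ and on the supersets of its $B$. Hence $\dim(v_1\vee v_2)\le d_0$.

Conversely, suppose that $M$ contains at least $125d_0/\gamma^2$ disjoint exact sets. By Theorem 1(a), some optimal representation is proportional. The populations $\theta(A)$ and $\theta(A)-1$ are all attained. So each of its functions satisfies $h\ge F^+$, and each set $S$ is \emph{served} by one of them, meaning that $h(S)<F^+(S)+1$. One function cannot serve both $A$ and $B$ in any of the following cases.
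\begin{itemize}
\item If $A\ne B$ lie in $\NN$, then $h(A)+h(B)=h(A\cap B)+h(A\cup B)\ge F(A\cup B)\ge2$.
\item If $A\ne B$ lie in $\PP$, then likewise $(h-F)(A)+(h-F)(B)\ge-F(A\cap B)\ge2$.
\item If $A\in\NN$, $B\in\PP$ and $j\in A\setminus B$, then $h(A)+h(B)=h(A\setminus\{j\})+h(B\cup\{j\})\ge F(B)+2$.
\end{itemize}
Thus a function serves at most two vertices of the graph, and two only if they are adjacent. At least $d_0$ functions are needed, and we have proved the following.

\begin{theorem}
Let two weighted games with integer data agree on $M$ and satisfy \eqref{generic}. If $M$ contains at least $125d_0/\gamma^2$ disjoint exact sets, then
\[
\dim(v_1\vee v_2)=d_0=|\NN|+|\PP|-\nu .
\]
\end{theorem}

\section{Dimension of the Lisbon system}
Theorem 1(a) does not apply to $v_{\rm Lis}$. The rule counts heads, and a heavy set of $r$ states can be outvoted only by all the others together. We deal with both features in this section.

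\subsection{Upper bound}
For a critical set $K=K_t$, let $v_K$ be the weighted game with blocking threshold $Q$ and weights
\[
a(j)=\begin{cases}
w_j,&j\in K,\\
0,&j\notin K,\ j<\max K,\\
\min(w_j,\delta_t),&j>\max K.
\end{cases}
\]
The members of $K$ carry the $r-1$ largest weights, so any $r$ states have weight at most $w(K)+\delta_t=Q$. A set which blocks in $v_K$ is therefore heavy and has more than $r$ members.

Conversely, let $B$ be heavy with $|B|>r$, and let $K$ consist of its first $r-1$ members. Suppose that $K=K_t$ is critical. If no weight in $B$ has been reduced, then $a(B)=w(B)>Q$. Otherwise $B$ contains $K$, a further state of weight $\delta_t$ and another of positive weight, so again $a(B)>Q$.

If $K$ is not critical, add to $B$ a state $x<\max K$, $x\notin K$, for which $K\cup\{x\}$ is light. The first $r$ members of the new set form a light set. Repeat this step until the first $r-1$ members form a critical set $K'$. The first $r$ members are then still light, so every member of the enlarged set has its full population as its weight in $v_{K'}$. Hence $B$ blocks in $v_{K'}$.

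So $v_{\rm Lis}$ is the intersection of the membership game and the $m$ games $v_K$.

\subsection{The membership game}\label{member}
Let $B_0$ consist of the $c$ smallest states, and assume
\begin{equation}\label{H0}
w_1+w(B_0)\le Q.
\end{equation}
In any representation of $v_{\rm Lis}$, the set $B_0$ blocks in some game, with weights $a$ and blocking threshold $\beta$, say. \emph{If $B$ can be split into $s\ge1$ parts of population at most $w_1$, and $|B|+s\le c$, then $B$ does not block in this game.}

To see this, split $B\setminus B_0$ into such parts $P_1,\dots,P_s$, possibly empty. Since $|B_0\setminus B|\ge|B\setminus B_0|+s$, there are disjoint sets $Y_l\subseteq B_0\setminus B$ with $|Y_l|=|P_l|+1$. Each set $(B_0\setminus Y_l)\cup P_l$ is light and has $c-1$ members, so it does not block. Hence $a(Y_l)-a(P_l)\ge a(B_0)-\beta>0$. Summing over $l$ gives $a(B)\le a(B_0)-s(a(B_0)-\beta)\le\beta$.

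\subsection{Lower bound}\label{lower}
Like Kurz \& Napel and Kober \& Weltge, we regard a representation as a colouring. We need the following variant of the theorem of Lov\'asz (1978) on Kneser graphs. Its proof follows the pattern of B\'ar\'any (1978), and its hypothesis is modelled on Dol'nikov (1988).

\begin{itemize}
\item[(K)] Let $\FF_1,\dots,\FF_m$ be non-empty families of subsets of a finite set $E$. Suppose that for all $t<t'$ and all disjoint $U,U'\subseteq E$ with $|E\setminus(U\cup U')|\le t$, either $U$ contains a member of $\FF_t$ or $U'$ contains a member of $\FF_{t'}$. Colour the pairs $(t,X)$, $X\in\FF_t$, with fewer than $m$ colours. Then two pairs $(t,X)$ and $(t',X')$ of the same colour have $t\ne t'$ and $X\cap X'=\emptyset$.
\end{itemize}

To prove (K), identify $E$ with a set of positive numbers. For $y\in S^{m-1}$ let
\[
U(y)=\Bigl\{z\in E:\sum_{t=1}^my_tz^t>0\Bigr\}.
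\]
Let $O_i$ be the open set of all $y$ for which some pair $(t,X)$ of colour $i$ has $y_t>0$ and $X\subseteq U(y)$.

For every $y$, one of $y,-y$ lies in some $O_i$. If all non-zero coordinates have the same sign, this holds because $U(y)$ or $U(-y)$ is $E$. Otherwise, replacing $y$ by $-y$ if necessary, let the last non-zero coordinate $y_{t'}$ be negative, and let $y_t$ be the last positive one. The coordinates have at most $t$ sign changes. By Descartes' rule of signs the polynomial has at most $t$ zeros in $E$, so the hypothesis applies to $U(y)$ and $U(-y)$.

Choose continuous functions $\phi_i\ge0$ which are positive exactly on $O_i$. By the Borsuk--Ulam theorem, there is $y$ with $\phi_i(y)=\phi_i(-y)$ for all $i$. Then $y$ and $-y$ lie in the same $O_i$, and the two pairs witnessing this prove (K).

Now suppose that there are a number $\eta>0$ and a set $E$ of at most $c-2r+1$ states, each of population at most $\eta$, such that
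\begin{gather}
w_1+\dots+w_{r-1}+\eta\le Q,\qquad w(T)\ge Q+2\eta\ \text{ for all heavy }T\text{ with }|T|=r,\label{H1}\\
w(E)>\delta_t+\delta_{t+1}+t\eta\qquad(1\le t<m).\label{H2}
\end{gather}
By \eqref{H1}, $E$ is disjoint from every heavy set of $r$ states, hence from every critical set, and $\eta\le\delta_t\le w_1-2\eta$. Let
\[
\FF_t=\{X\subseteq E:\delta_t<w(X)\le\delta_t+\eta\}.
\]
Every subset of $E$ with population above $\delta_t$ contains a member of $\FF_t$. So \eqref{H2} gives the hypothesis of (K).

Each $X\in\FF_t$ has at least two members, so $K_t\cup X$ blocks. Given a representation of $v_{\rm Lis}$ by $d$ games, colour $(t,X)$ by a game in which $K_t\cup X$ blocks. This set splits into $r$ parts of population at most $w_1$, namely $X$ and the single members of $K_t$. If \eqref{H0} holds, Section \ref{member} shows that at most $d-1$ colours are used.

Suppose $d\le m$. By (K), two sets $K\cup X$ and $K'\cup X'$ with $K\ne K'$ and $X\cap X'=\emptyset$ block in the same game. Say $\max K\ge\max K'$. Choose $x\in K'\setminus K$ and put
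\begin{equation}\label{trade}
T=K\cup\{x\},\qquad C=(K'\setminus\{x\})\cup X\cup X'.
\end{equation}
The set $T$ has only $r$ members, so it does not block. It is heavy because $K$ is critical. Hence $w(C)\le2(Q+\eta)-w(T)\le Q$. Since $|C|<c$, the set $C$ does not block either. This contradicts (T), and we arrive at the following formula.

\begin{theorem}
Every Lisbon rule satisfying \eqref{standing} has dimension at most $m+1$, where $m$ is the number of critical sets. Suppose in addition that \eqref{H0} holds, and that \eqref{H1} and \eqref{H2} hold for some $\eta>0$ and some set $E$ of at most $c-2r+1$ states of population at most $\eta$. Then
\[
\dim v_{\rm Lis}=m+1 .
\]
\end{theorem}

\subsection{A remark on sharpness}
Let $k\ge2$, $p\ge r$, $l\ge2k$ and $c\ge l+2r-1$. Take $p$ large states of population $k+2$, $l$ states of population $1$, and $c$ tiny states of total population $1/4$. Let $Q=(r-1)(k+2)+k-3/4$. Then $m=\binom p{r-1}$, and all deficits equal $k-3/4$. We claim that
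\[
\dim v_{\rm Lis}=1+\min(m,\ l-2k+2).
\]
Take $\eta=1$, and let $E$ be the set of unit states. Conditions \eqref{H0} and \eqref{H1} hold, and the inequality in \eqref{H2} says that $t\le l-2k+1$. Applying Section \ref{lower} to $\min(m,l-2k+2)$ of the critical sets gives the lower bound.

For the upper bound, fix a set $S$ of $2k-1$ unit states. For each unit state $j\notin S$, take the game in which the heavy sets containing $j$ block. It is obtained by adding $w(N)$ to $w_j$ and to $Q$, which is the device of Chen, Cheung \& Ng. Take one further game with blocking threshold $r(k-1/4)$. It gives weight $k-1/4$ to the large states, their populations to $S$ and the tiny states, and $0$ to the rest. On sets whose unit states all lie in $S$, this game agrees with condition (ii). Together with the membership game, these $l-2k+2$ games realize the rule.

In this family, the formula of Theorem 3 therefore holds if and only if \eqref{H2} does. The required number of small states cannot be lowered even by one.

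\subsection{Small states of arbitrary total population}
Fix $r$, $Q$, a number $\mu>0$, and the populations of a set $L\supseteq\{1,\dots,r\}$ of large states satisfying \eqref{standing}. Let all other states have population at most $\eta$. Suppose that the set $M$ of the $c-1$ largest of them has population $\mu$, and that \eqref{H0} holds.

Let $A\subseteq L$ and $X\subseteq N\setminus L$ with $|A\cup X|<c$. Then $w(X)\le\mu$. For small $\eta$, the set $A\cup X$ fails to block exactly when $1-w(X)/\mu\ge\theta(L\setminus A)$, where
\[
\theta(L\setminus A)=\begin{cases}
\max\bigl(0,\,1-(Q-w(A))/\mu\bigr),&A\text{ light},\\
1,&A\text{ heavy and }|A|=r,\\
\infty,&\text{otherwise.}
\end{cases}
\]
Put $t=1-w(X)/\mu$ in the inequalities of Construction II. This gives $D(\theta)$ games, proportional on all of $N\setminus L$, which together with the membership game realize $v_{\rm Lis}$.

Conversely, if $\eta\le w_1/2$, then $L\cup M$ splits into $s=|L|+\lceil2\mu/w_1\rceil$ parts of population at most $w_1$. Choose $Z\subseteq M$ with $|Z|=|L|+s$, which is possible for small $\eta$. By Section \ref{member}, every representation by $d$ games contains a game in which no subset of $L\cup(M\setminus Z)$ blocks. Let all states outside $L\cup M$ vote yes. The other $d-1$ games then represent the game with normalized threshold function $\theta$ on the coalitions containing $Z$. As $|Z|$ is fixed, Construction II gives $d-1\ge D(\theta)$ for small $\eta$. This proves our last theorem.

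\begin{theorem}
Fix $r,Q,\mu$ and the large states as above. Suppose that the other states are sufficiently small, that the $c-1$ largest of them have total population $\mu$, and that \eqref{H0} holds. Then $\dim v_{\rm Lis}=1+D(\theta)$. An optimal representation consists of the membership game and games which weight all states outside $L$ by population.
\end{theorem}

\subsection{2014--2018 data}
By \eqref{seven}, Theorem 3 gives the upper bound $8$ for all five data sets of Chen, Cheung \& Ng. The actual small states are too large for \eqref{H1} and \eqref{H2} to hold together. For the four data sets with $28$ states we can nevertheless apply (K) directly.

Let the elements of $E$ be the six groups
\[
\{10,17\},\ \{9,18\},\ \{8\},\ \{11,16\},\ \{14,15\},\ \{7\},
\]
which are in increasing order of population in each year. Renumber the critical pairs as in the table, and let $\FF_t$ consist of all choices of $k_t$ groups. To $(t,X)$ we assign the set $K_t\cup Y$, where $Y$ is the union of $Z_t$ and the groups in $X$. The last column gives the least population share of these sets over the four years, rounded down.
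\[
\begin{array}{c|c|l|c|c}
t&K_t&Z_t&k_t&\text{share}\\\hline
1&\{1,5\}&\{25\}&3&35.2\%\\
2&\{2,3\}&\emptyset&3&35.5\%\\
3&\{1,4\}&\{21\}&2&35.2\%\\
4&\{1,3\}&\emptyset&2&35.1\%\\
5&\{1,2\}&\{12,19\}&1&35.2\%\\
6&\{2,4\}&\{6,13,20\}&0&35.2\%\\
7&\{3,4\}&\{5,22,23,24\}&0&35.1\%
\end{array}
\]
All these sets block and have at most nine members. Section \ref{member} applies to them with $s=3$ and $c=13$. The hypothesis of (K) holds because $6-t\ge k_t+k_{t'}-1$ whenever $t<t'$ and $k_{t'}>0$.

In the trade \eqref{trade} we now have $C=\{z\}\cup Y\cup Y'$ with $z\le4$ and $|C|\le12$. We can choose $z\ne1$ unless both pairs contain $1$. So $w(C)$ is at most the population of
\[
\{1,7,8,9,11,14,15,16,18,21,25\}\quad\text{or}\quad\{2,5,7,11,14,15,16,22,23,24,25\}.
\]
Both shares are below $34.8\%$ in each year. Hence $C$ does not block, and the dimension is $8$. For 2014 this recovers the value due to Kober \& Weltge and Ley, Merkert \& Strautz. Their lower bound uses trades among three coalitions, whereas this one needs only pairs.

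\section{Conclusion}
Under the hypotheses of Theorem 1, unusual weights on the small members save no games, and the dimension is determined by the threshold function and the total small population. Under those of Theorem 3, the dimension of the Lisbon rule is found by counting critical sets. The count is $7$ for each of the data sets considered here, which explains why eight games suffice with and without the United Kingdom.

Theorems 1, 2 and 4 are meant for bodies with far more small members than the Council has, and we give no explicit smallness bound in Theorems 1(b) and 4. We have also not treated Lisbon rules in which $r-1$ states already reach the blocking population.

\end{document}
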